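\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Exact Trade-off Between Full and Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many stochastic gradients are needed to minimize an average of $n$ smooth convex functions, with condition number $\kappa$, to relative accuracy $\eps$ when only $j$ full gradients may be computed. For large $n$ the answer is $(1+o(1))\,j\kappa\eps^{-1/j}$ as $\kappa$ and $\eps^{-1/j}$ grow. Up to absolute constants it is $j\kappa(\eps^{-1/(2j)}-1)^2$ for all $j$ up to order $\sqrt{\kappa}\log(1/\eps)$. The lower bounds hold for all randomized methods, already on quadratics of high dimension. Thus the few-epoch guarantee of Kone\v{c}n\'y and Richt\'arik for S2GD can be improved by a factor of about $8\log(\eps^{-1/j})$, and by no more. The same construction gives the exact number of passes over the data: if $n/\kappa\to\infty$ and $\eps=(\kappa/n)^{\alpha}$ with $\alpha>0$ not an integer, then $\lceil\alpha\rceil+o(1)$ passes are necessary and sufficient, and S2GD attains this. For $n=10^9$, $\kappa=10^3$ and $\eps=10^{-6}$, where S2GD is guaranteed to finish in $2.12$ passes, the optimum lies between $1.47$ and $1.79$.
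\end{abstract}

\section{Introduction}

Fitting a model to $n$ examples leads to the problem
\begin{equation}\label{eq:main}
\min_{x\in\R^d} f(x), \qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Semi-stochastic methods solve it with two resources: a few \emph{full gradients} $f'(x)$, each requiring a pass over the data, and many \emph{stochastic gradients} $f_i'(x)$. We ask at what rate one resource can be exchanged for the other.

\subsection{Motivation}

Kone\v{c}n\'y and Richt\'arik \cite{KR} tune their method, S2GD, for each prescribed number $j$ of full gradients. Let $\kappa$ be the condition number, $\eps$ the target relative accuracy, and $\Delta=\eps^{1/j}$. For $\kappa\ge 2$, their Theorem~6 and the comments following it bound the number of stochastic gradients by
\begin{equation}\label{eq:KR}
\frac{12j\kappa}{\Delta}\log\frac{5}{\Delta},
\qquad\text{and by}\qquad
(8+o(1))\frac{j\kappa}{\Delta}\log\frac1\Delta \quad\text{as } \Delta\to0 .
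\end{equation}
This raises two questions.
\begin{enumerate}
\item \emph{Is the trade-off optimal?} A full gradient parallelizes well but reads all the data, whereas stochastic steps are sequential but read little. Their relative price depends on the hardware, so the whole curve matters.
\item \emph{Is the number of passes optimal?} When $n\gg\kappa$, the bound \eqref{eq:KR} gives high accuracy in two or three passes. A lower bound that is tight only up to a constant factor says almost nothing about such a guarantee.
\end{enumerate}

\subsection{Brief literature review}

SVRG \cite{JZ}, EMGD \cite{ZMJ} and S2GD \cite{KR} converge linearly using $O(\log(1/\eps))$ full gradients, and Katyusha \cite{AZ} accelerates this scheme. Mahdavi and Jin \cite{MJ} count the two kinds of gradients separately for losses that are not strongly convex, and ask whether their rate is optimal.

Existing lower bounds for \eqref{eq:main} concern total work. Agarwal and Bottou \cite{AB} treat deterministic methods, and Woodworth and Srebro \cite{WS} prove a bound of order $n+\sqrt{n\kappa}\log(1/\eps)$ for randomized ones. Further bounds hold under span assumptions \cite{LZ,ZSH,HXZ} and for oblivious linear methods \cite{AS}. The work closest to our second question is that of Hannah, Liu, O'Connor and Yin \cite{HLOY}. For $n\gg\kappa$ they show that the optimal work of oblivious linear methods has order $n+n\log(1/\eps)/\log(n/\kappa)$. Their lower bound has coefficient $1/2$ in front of the second term. Under the assumptions of \cite{KR}, we obtain the sharp coefficient $1$ and the rounding to whole passes, with no restriction on the method. We know of no earlier matching lower bound for the first question.

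Our hard instance extends the chain of Nesterov \cite{Nes}, replacing its shift by the creation operators used in free probability \cite{VDN}. Hiding an instance by a random rotation is standard \cite{WS}. Conditioning on past matrix--vector products appears in \cite{SER,CDLLN}, and Lemma~\ref{lem:red} is a relative of the reduction to block Krylov methods in \cite{CDLLN}. Our upper bounds combine known tools: the stepsizes and weights of \cite{LSB}, anchor gradients estimated from a batch \cite{FGKS,BAVSKS}, and the momentum of \cite{AZ,ZSC}.

\subsection{Outline}

Section~\ref{sec:model} defines the class of methods and describes an asymptotically optimal one. Section~\ref{sec:summary} lists the results. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and matched in Section~\ref{sec:opt}. Section~\ref{sec:concl} states what remains open.

\section{Semi-Stochastic Methods}\label{sec:model}

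We take $n\ge2$, write $[n]=\{1,\dots,n\}$, and work under the assumptions of \cite{KR}.

\begin{assumption}\label{ass:1}
Each $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass:2}
The average $f$ is $\mu$-strongly convex, and $\kappa=L/\mu>1$.
\end{assumption}

Let $x_*$ be the minimizer of $f$, and put $F(x)=f(x)-f(x_*)$.

\subsection{The class of methods}

A method knows $n,d,L,\mu$ and a starting point $x_0\neq x_*$. A \emph{query} is a pair $(I,x)$, and its answer consists of $f_i(x)$ and $f_i'(x)$ for every $i\in I$. The query is \emph{full} if $I=[n]$ and \emph{stochastic} if $|I|=1$. The method chooses the index of a stochastic query, and need not choose it at random. The queries and the output $\hat x$ are arbitrary measurable functions of the previous answers and a random seed.

The minimax relative error is
\[
\cE(j,N)=\sup_{d}\ \inf_{\text{methods}}\ \sup_{f_1,\dots,f_n,\,x_0}\ \frac{\Exp F(\hat x)}{F(x_0)},
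\]
where the methods never make more than $j$ full and $N$ stochastic queries. Our two questions concern
\[
N^*(j,\eps)=\min\{N:\cE(j,N)\le\eps\}
\qquad\text{and}\qquad
\cW^*(\eps)=N^*(0,\eps).
\]
A full query can be replaced by $n$ stochastic ones. Hence $\cW^*$ is the optimal total work, and $\cW^*(\eps)\le jn+N^*(j,\eps)$ for every $j$.

\subsection{S2GD with a batch correction}

Algorithm~\ref{alg} runs a short S2GD loop, estimates the gradient at the resulting point from a large batch, and then runs a second short loop anchored at that estimate.

\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{parameters:} loop length $m\ge1$, batch size $b\in[n]$
\Function{Loop}{$x,g$}
  \State $y_0\gets x$
  \For{$t=0$ to $m-1$}
    \State Draw a fresh uniform $i\in[n]$
    \State $y_{t+1}\gets y_t-\frac{2}{\mu(t+4\kappa)}\bigl(g+f_i'(y_t)-f_i'(x)\bigr)$
  \EndFor
  \State \Return $\frac{2}{m(m+1)}\sum_{t=1}^m t\,y_t$
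\EndFunction
\Function{Epoch}{$x$}
  \State Draw a uniform subset $B\subseteq[n]$ of size $b$
  \State From one full query, compute $g\gets f'(x)$ and $g_B\gets\frac1b\sum_{i\in B}f_i'(x)$
  \State $\tilde x\gets$ \Call{Loop}{$x,g$}
  \State $\tilde g\gets g-g_B+\frac1b\sum_{i\in B}f_i'(\tilde x)$
  \State \Return \Call{Loop}{$\tilde x,\tilde g$}
\EndFunction
\end{algorithmic}
\caption{One epoch of S2GD with a batch correction}
\label{alg}
\end{algorithm}

An epoch makes one full query and $b+4m$ stochastic queries. It stores only the set $B$ and a constant number of vectors.

\section{Summary of Results}\label{sec:summary}

\begin{enumerate}
\item \textbf{Sharp trade-off.} If $\kappa\to\infty$, $\eps^{-1/j}\to\infty$ and $j\kappa\eps^{-1/j}=o(n)$, then
\[
N^*(j,\eps)=(1+o(1))\,j\kappa\,\eps^{-1/j},
\]
uniformly in $j$ (Theorem~\ref{thm:trade}(a)). Algorithm~\ref{alg} attains this value.

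\item \textbf{The whole curve.} If $\kappa\ge4$, $\eps\le\frac12$, $j\le\frac1{16}\sqrt\kappa\log(1/\eps)$ and $n$ is large, then
\[
N^*(j,\eps)=\Theta\bigl(j\kappa(\eps^{-1/(2j)}-1)^2\bigr)
\]
(Theorem~\ref{thm:trade}(b)). For $j\ge\log(1/\eps)$ this is $\Theta(\kappa\log^2(1/\eps)/j)$. The range of $j$ is the largest possible up to a constant, since Nesterov's method needs $O(\sqrt\kappa\log(1/\eps))$ full gradients and no stochastic ones.

\item \textbf{Number of passes.} Let $\kappa\ge4$, $n/\kappa\to\infty$ and $\eps=(\kappa/n)^\alpha$. Then $\cW^*/n\to\lceil\alpha\rceil$ for fixed non-integer $\alpha>0$, and $\cW^*\sim\alpha n$ if $\alpha\to\infty$ (Theorem~\ref{thm:pass}). In both cases S2GD is optimal, leading constant included. We also find the exact transition from one pass to two.

\item \textbf{One family of examples.} All the lower bounds follow from explicit, non-asymptotic inequalities for a single family of convex quadratics (Theorem~\ref{thm:lower}).
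\end{enumerate}

\section{Complexity Analysis: Lower Bound}\label{sec:lower}

We first reduce arbitrary methods to linear algebra. Let $H_1,\dots,H_n$ be symmetric operators on a Euclidean space $V$ of dimension $p$, with
\[
0\preceq H_i\preceq L\,\mathrm{Id},\qquad H=\frac1n\sum_{i=1}^n H_i\succeq\mu\,\mathrm{Id}.
\]
Fix a unit vector $\omega\in V$, and let $w_*=H^{-1}\omega$ and $\|w\|_H^2=\langle w,Hw\rangle$. A \emph{schedule} is a sequence $I_1,\dots,I_T$ of $T=j+N$ sets, of which at most $j$ equal $[n]$, at most $N$ are singletons, and the rest are empty. It determines subspaces $K_t\subseteq V$ by $K_0=\{0\}$ and
\begin{equation}\label{eq:K}
K_t=\begin{cases}
\{0\}, & \text{if } I_1\cup\dots\cup I_t\ne[n],\\
\R\omega+K_{t-1}+\sum_{i\in I_t}H_iK_{t-1}, & \text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:red}
Let $\gamma$ be the minimum of $\|w-w_*\|_H^2/\|w_*\|_H^2$ over all schedules and all $w\in K_T$. Then $\cE(j,N)\ge\gamma$, even if the $f_i$ are required to be quadratic.
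\end{lemma}

\begin{proof}
Take $D>p(T+1)+1$ and a unit vector $\zeta\in\R^D$, and identify $\R^d$ with $V\otimes\R^D$. Let $Q$ be a Haar-distributed orthogonal map of $\R^d$, and let $\xi_1,\dots,\xi_n\in\R^d$ be standard Gaussian vectors, all independent. Write $\bar\xi=\frac1n\sum_i\xi_i$. For $\sigma>0$ put
\[
A_i=Q(H_i\otimes \mathrm{Id})Q^\top,\qquad c=Q(\omega\otimes\zeta),\qquad c_i=c+\sigma(\xi_i-\bar\xi),
\]
and let $f_i(x)=\frac12\langle x,A_ix\rangle-\langle c_i,x\rangle$ and $x_0=0$. Both assumptions hold, and the relative error of a point $\hat x$ is
\[
\mathrm{err}=\|Q^\top\hat x-w_*\otimes\zeta\|^2_{H\otimes \mathrm{Id}}\,\big/\,\|w_*\|_H^2 .
\]
It suffices to bound $\Exp\min\{\mathrm{err},1\}$ from below on this random instance.

\emph{Step 1: the linear term is hidden until all indices have been used.}
We may answer a query $(I,x)$ with $A_ix$ and $c_i$ for $i\in I$, since these determine the true answer. Given $Q$, the vectors $c_i$ are exchangeable. The law of the interaction is therefore unchanged if $c_1,c_2,\dots$ are assigned to the indices in order of first use, with ties broken by index.

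Given $Q$, the tuple $(c_1,\dots,c_{n-1})$ is Gaussian with mean $(c,\dots,c)$, where $\|c\|=1$. Its covariance is $\sigma^2$ times a fixed nonsingular matrix. Replacing the mean by zero thus changes its law by $o(1)$ in total variation as $\sigma\to\infty$, uniformly in $Q$. After this replacement the method can generate $c_1,\dots,c_{n-1}$ itself, and it needs $c$ only to form $c_n=nc-c_1-\dots-c_{n-1}$.

Up to an error that vanishes as $\sigma\to\infty$, uniformly over methods, we may therefore use the following oracle. A query returns $(A_ix)_{i\in I}$, and $c$ is handed over after the first query by which all indices have been used. We fix the seed, so that the method is deterministic. We also pad the run to $T$ queries with empty sets $I_t$, and treat $\hat x$ as query $T+1$, with $I_{T+1}=\emptyset$ and $K_{T+1}=K_T$.

\emph{Step 2: unexplored directions are Gaussian.}
Say that $Q$ is \emph{uniform off} a subspace $Z$ if $Z$ and $Q|_Z$ are known and $Q$ is uniform among the orthogonal maps with that restriction. By invariance of Haar measure, such a $Q$ has two properties.
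\begin{itemize}
\item For a known unit vector $v\perp QZ$, the vector $Q^\top v$ is uniform on the unit sphere of $Z^\perp$. Once it is revealed, $Q$ is uniform off $Z+\R Q^\top v$.
\item Once $Q$ is revealed on a known subspace $Z'\supseteq Z$, it is uniform off $Z'$.
\end{itemize}
We construct increasing $\sigma$-algebras $\cG_t$ and subspaces $W_t\subseteq\R^D$ of dimension at most $pt$. The $\sigma$-algebra $\cG_t$ will determine $W_t$ and the first $t$ answers, and given $\cG_t$ the map $Q$ will be uniform off
\[
Z_t=K_t\otimes\zeta+V\otimes W_t .
\]
Start with the trivial $\cG_0$ and $W_0=\{0\}$. Given $\cG_t$, the next query $(I_{t+1},x)$ is known. As $Z_t\ne\R^d$, we can choose a known unit vector $v\perp QZ_t$ with $x\in QZ_t+\R v$. Using fresh randomness, draw a standard Gaussian vector $g$ in $Z_t$ and an independent chi variable $\chi$ with $\dim Z_t^\perp$ degrees of freedom. Given $\cG_t$,
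\[
G_{t+1}=g+\chi\,Q^\top v
\]
is a standard Gaussian element of $V\otimes\R^D$, that is, a Gaussian $p\times D$ matrix. Revealing it amounts to revealing $g$, $\chi$ and $Q^\top v$, and leaves $Q$ uniform off $Z_t+\R G_{t+1}$.

Let $W_{t+1}$ be spanned by $W_t$ and the rows of $G_{t+1}$. Then $Z_{t+1}$ is known and contains $Z_t+\R G_{t+1}$. Reveal $Q$ on $Z_{t+1}$, and let $\cG_{t+1}$ record everything revealed so far. We have
\begin{equation}\label{eq:query}
Q^\top x\in Z_t+\R G_{t+1}\subseteq K_t\otimes\zeta+V\otimes W_{t+1}.
\end{equation}
By \eqref{eq:K}, $Z_{t+1}$ contains $(H_i\otimes\mathrm{Id})Q^\top x$ for all $i\in I_{t+1}$. It also contains $\omega\otimes\zeta$ once all indices have been used. So $\cG_{t+1}$ determines the answer, and the induction continues.

\emph{Step 3: conclusion.}
Each $G_{t+1}$ is standard Gaussian given its predecessors, so $W=W_{T+1}$ is spanned by $p(T+1)$ independent standard Gaussian vectors. Hence $\beta=\dist(\zeta,W)$ satisfies $\Exp\beta^2=1-p(T+1)/D$.

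By \eqref{eq:query}, $Q^\top\hat x\in w\otimes\zeta+V\otimes W$ for some $w\in K_T$. Let $\eta\perp W$ be a unit vector with $\langle\eta,\zeta\rangle=\beta$. Since $H\otimes\mathrm{Id}\succeq H\otimes\eta\eta^\top$,
\[
\mathrm{err}\ge\beta^2\,\|w-w_*\|_H^2/\|w_*\|_H^2\ge\beta^2\gamma .
\]
As $\beta^2\gamma\le1$, we get $\Exp\min\{\mathrm{err},1\}\ge(1-p(T+1)/D)\gamma$. Now let $\sigma\to\infty$ and then $D\to\infty$.
\end{proof}

To state the main result of this section, define for $0\le m<n$ the \emph{effective sample size}
\[
\overline m=\frac{m}{1-m/n},\qquad\text{so that}\quad \frac1{\overline m}=\frac1m-\frac1n \quad\text{for } m>0.
\]
For $s\ge0$ and $z>0$ let
\begin{equation}\label{eq:Gamma}
\Gamma_z(s)=\frac{(1+\kappa^{-1/2}+z)^2+(1+2/z)s}{(1-\kappa^{-1/2})^2},
\qquad \Gamma(s)=\inf_{z>0}\Gamma_z(s).
\end{equation}

\begin{theorem}\label{thm:lower}
The following bounds hold, even if the $f_i$ are required to be quadratic.
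\begin{enumerate}
\item[(a)] If $j\ge1$ and $0\le N<n$, then $\cE(j,N)\ge\Gamma\bigl(\overline N/(j\kappa)\bigr)^{-j}$.
\item[(b)] If $j\ge1$ and $0\le m<n$, then $\cE(0,n+jm)\ge\Gamma(\overline m/\kappa)^{-j}$.
\item[(c)] $\cE(0,n-1)\ge1$.
\end{enumerate}
\end{theorem}

Two choices of $z$ show what this means. Taking $z=s^{1/3}$ gives $\Gamma(s)=(1+o(1))s$ as $s,\kappa\to\infty$. Taking $z=\sqrt s$, or $z\to0$ if $s=0$, gives
\begin{equation}\label{eq:Gsimple}
\Gamma(s)\le\left(\frac{1+\kappa^{-1/2}+2\sqrt s}{1-\kappa^{-1/2}}\right)^2 .
\end{equation}
For $N=0$, part (a) thus recovers the classical rate $\bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\bigr)^{2j}$.

In the example, each component holds a noisy copy $u_i$ of one vector, and the solution is a series of tensor powers of that vector. Each new tensor factor poses the problem of estimating the mean of the $u_i$ afresh.

\begin{proof}
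\emph{Step 1: the instance.}
Fix $z>0$ and put
\[
a=1+z\sqrt\kappa,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+a},\qquad\text{so that}\quad 1+a\rho=\sqrt\kappa\,(1-\rho).
\]
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, let $\mathbf 1$ be their sum, and set
\[
e=\mathbf 1/\sqrt n,\qquad v_i=e_i-\mathbf 1/n,\qquad u_i=\rho\bigl(e+\sqrt{a^2-1}\,v_i\bigr).
\]
Then $v_i\perp e$, $\sum_iv_i=0$ and $\|u_i\|\le a\rho$.

For a large integer $P$ let $V=\bigoplus_{k=0}^P(\R^n)^{\otimes k}$, and let the unit vector $\omega=e^{\otimes0}$ span the summand $k=0$. For $u\in\R^n$ define $S_uy=u\otimes y$ on the summands $k<P$, and $S_u=0$ on the last one. Then $\|S_u\|\le\|u\|$, $S_u^\top\omega=0$ and $S_u^\top(v\otimes y)=\langle u,v\rangle y$. Define
\[
H_i=(\mathrm{Id}-S_{u_i})(\mathrm{Id}-S_{u_i})^\top,\qquad C=\mathrm{Id}-\rho S_e .
\]
Because the $v_i$ sum to zero,
\begin{equation}\label{eq:H}
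H=CC^\top+\frac{\rho^2(a^2-1)}{n}\sum_{i=1}^nS_{v_i}S_{v_i}^\top .
\end{equation}
Thus $0\preceq H_i\preceq(1+a\rho)^2\,\mathrm{Id}$ and $H\succeq(1-\rho)^2\,\mathrm{Id}$. The ratio of these two constants is $\kappa$. Rescaling the functions does not change relative errors, so we may take the constants to be $L$ and $\mu$.

Let $y_*=C^{-1}\omega=\sum_{k=0}^P\rho^ke^{\otimes k}$. The vector $(C^\top)^{-1}y_*$ lies in the span of the $e^{\otimes k}$, on which every $S_{v_i}^\top$ vanishes. By \eqref{eq:H} this vector is $w_*$, and
\begin{equation}\label{eq:gap}
\|w_*\|_H^2=\|y_*\|^2,\qquad \|w-w_*\|_H^2\ge\|C^\top w-y_*\|^2\quad\text{for all } w\in V.
\end{equation}

\emph{Step 2: what a schedule can reach.}
With fewer than $n$ stochastic queries and no full one, $K_T=\{0\}$. Lemma~\ref{lem:red} then gives (c).

For (a) and (b), consider the first time at which all indices have been used. If there is none, then $K_T=\{0\}$ and the ratio in Lemma~\ref{lem:red} is $1$. Otherwise $K_t=\R\omega$ at that time, and we divide the later stochastic queries into $j$ consecutive, possibly empty, \emph{stages}.
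\begin{itemize}
\item In (a), that time is the first full query, because $N<n$. Each later full query opens a new stage.
\item In (b), that time is at least $n$. We cut the remaining queries into $j$ stages of length at most $m$.
\end{itemize}
Suppose that stage $r$ uses $m_r<n$ distinct indices, and let $U_r\subseteq\R^n$ be the span of the corresponding $u_i$. Define subspaces $Y_r^k\subseteq(\R^n)^{\otimes k}$, for all $k\geq 0$, by $Y_0^k=\{0\}$ and
\begin{equation}\label{eq:Y}
Y_r^0=\R\omega,\qquad
Y_r^k=\bigl(U_r\otimes Y_r^{k-1}\bigr)\oplus\bigl(U_r^\perp\otimes Y_{r-1}^{k-1}\bigr)\qquad(r,k\ge1).
\end{equation}
If $Y_{r-1}^{k-1}\subseteq Y_r^{k-1}$ for all $r$, as is true for $k=1$, then \eqref{eq:Y} gives
\begin{equation}\label{eq:nest}
\R^n\otimes Y_{r-1}^{k-1}\subseteq Y_r^k\subseteq\R^n\otimes Y_r^{k-1}\qquad\text{for all } r\ge1,
\end{equation}
and hence $Y_{r-1}^k\subseteq Y_r^k$. By induction, these inclusions hold for every $k\ge1$.

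Put $Y_r=\bigoplus_{k=0}^PY_r^k$. By \eqref{eq:nest}, every $u\in\R^n$ satisfies $S_u^\top Y_r\subseteq Y_r$ and $S_uY_{r-1}\subseteq Y_r$. By \eqref{eq:Y}, $S_uY_r\subseteq Y_r$ for $u\in U_r$. Therefore every $H_i$ maps $Y_{r-1}$ into $Y_r$, and those used in stage $r$ preserve $Y_r$. It follows that $K_t\subseteq Y_r$ throughout stage $r$, and so $K_T\subseteq Y_j$. Since $C^\top$ preserves $Y_j$, \eqref{eq:gap} yields
\begin{equation}\label{eq:dist}
\frac{\|w-w_*\|_H^2}{\|w_*\|_H^2}\ge\frac{\dist^2(y_*,Y_j)}{\|y_*\|^2}\qquad\text{for all } w\in K_T .
\end{equation}

\emph{Step 3: the gain of one stage.}
Let $\phi_r=\dist^2(e,U_r)$, and suppose first that $m_r\ge1$. The projection of $e$ onto $U_r$ is invariant under permutations of the indices used in stage $r$, so it is a multiple of the average of their $u_i$. That average is $\rho(e+\sqrt{a^2-1}\,\bar v)$, where $\bar v\perp e$ and $\|\bar v\|^2=1/m_r-1/n$. Consequently
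\begin{equation}\label{eq:phi}
\frac1{\phi_r}=1+\frac{\overline{m_r}}{a^2-1},
\end{equation}
and this also holds for $m_r=0$.

Let $p_r^k=\dist^2(e^{\otimes k},Y_r^k)$ and $E_r=\sum_{k\ge0}\rho^{2k}p_r^k$, so that $E_0=1/(1-\rho^2)$. Split the first factor of $e^{\otimes k}$ along $U_r\oplus U_r^\perp$. For $r,k\ge1$, \eqref{eq:Y} gives
\[
p_r^0=0,\qquad p_r^k=(1-\phi_r)\,p_r^{k-1}+\phi_r\,p_{r-1}^{k-1}.
\]
Summing over $k$ gives $E_r=\rho^2\bigl((1-\phi_r)E_r+\phi_rE_{r-1}\bigr)$. Now use \eqref{eq:phi} and the identity $\rho^{-2}-1=(a+1)(2\sqrt\kappa+a-1)/(\sqrt\kappa-1)^2$ to obtain
\[
\frac{E_{r-1}}{E_r}=1+\frac{\rho^{-2}-1}{\phi_r}
=\frac{(\sqrt\kappa+a)^2+\bigl(1+\frac{2\sqrt\kappa}{a-1}\bigr)\overline{m_r}}{(\sqrt\kappa-1)^2}
=\Gamma_z(\overline{m_r}/\kappa).
\]

\emph{Step 4: conclusion.}
We have $\|y_*\|^2\le E_0$ and $\dist^2(y_*,Y_j)\ge E_j-\rho^{2P+2}E_0$. So the right-hand side of \eqref{eq:dist} is at least
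\[
\prod_{r=1}^j\Gamma_z(\overline{m_r}/\kappa)^{-1}-\rho^{2P+2}.
\]
In (b), $\overline{m_r}\le\overline m$ for every $r$. In (a), $\sum_r\overline{m_r}\le\sum_r m_r/(1-N/n)\le\overline N$. As $\Gamma_z$ is affine and increasing, the inequality of arithmetic and geometric means then gives $\prod_r\Gamma_z(\overline{m_r}/\kappa)\le\Gamma_z(\overline N/(j\kappa))^j$. Neither estimate depends on the schedule. Apply Lemma~\ref{lem:red}, let $P\to\infty$, and optimize over $z$.
\end{proof}

\section{Complexity Analysis: Upper Bound}\label{sec:upper}

We use a standard consequence of Assumption~\ref{ass:1} \cite[Theorem 2.1.5]{Nes}:
\begin{equation}\label{eq:coco}
\frac1n\sum_{i=1}^n\|f_i'(x)-f_i'(y)\|^2\le2L\bigl(f(x)-f(y)-\langle f'(y),x-y\rangle\bigr).
\end{equation}
For $y=x_*$ the right-hand side is $2LF(x)$.

\begin{lemma}\label{lem:loop}
The output $\tilde x$ of $\textsc{Loop}(x,f'(x))$ satisfies $\Exp F(\tilde x)\le qF(x)$, where
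\[
q=\frac{8\kappa}{m}+\frac{16\kappa^2}{m^2}.
\]
In particular, $q\le9\kappa/m$ if $m\ge16\kappa$.
\end{lemma}

\begin{proof}
Let $R_t=\Exp\|y_t-x_*\|^2$ and $h_t=2/(\mu(t+4\kappa))$. As in \cite{JZ,KR}, write the search direction as
\[
[f_i'(y_t)-f_i'(x_*)]-[f_i'(x)-f_i'(x_*)-f'(x)].
\]
Its conditional mean is $f'(y_t)$. The second bracket is the centered version of $f_i'(x)-f_i'(x_*)$, so by \eqref{eq:coco} the conditional second moment is at most $4LF(y_t)+4LF(x)$. Strong convexity now gives
\[
R_{t+1}\le(1-\mu h_t)R_t-2h_t(1-2Lh_t)\Exp F(y_t)+4Lh_t^2F(x).
\]
Multiply by $\tau^2$, where $\tau=t+4\kappa$, and use $\tau(\tau-2)\le(\tau-1)^2$:
\[
\frac{4t}{\mu}\,\Exp F(y_t)\le(\tau-1)^2R_t-\tau^2R_{t+1}+\frac{16\kappa}{\mu}F(x).
\]
Sum over $t=0,\dots,m$, where the last step is taken only in the analysis. With $R_0\le2F(x)/\mu$ we obtain
\[
\sum_{t=1}^m t\,\Exp F(y_t)\le\bigl(8\kappa^2+4\kappa(m+1)\bigr)F(x).
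\]
Divide by $m(m+1)/2$ and use convexity.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $q$ be as in Lemma~\ref{lem:loop}. The output $x^+$ of $\textsc{Epoch}(x)$ satisfies
\begin{equation}\label{eq:upper}
\Exp F(x^+)\le\left(q+(1+\sqrt q)^2\sqrt{\frac{\kappa(n-b)}{b(n-1)}}\right)^2F(x).
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta=\tilde g-f'(\tilde x)$ and $\psi=\|\delta\|^2/(2\mu)$. The batch $B$ is independent of $\tilde x$. The variance formula for sampling without replacement, followed by Minkowski's inequality and \eqref{eq:coco} with $y=x_*$, gives
\[
\Exp\|\delta\|^2\le\frac{n-b}{b(n-1)}\,\Exp\,\frac1n\sum_{i=1}^n\|f_i'(\tilde x)-f_i'(x)\|^2
\le\frac{2L(n-b)}{b(n-1)}\Bigl(\sqrt{\Exp F(\tilde x)}+\sqrt{F(x)}\Bigr)^2 .
\]
By Lemma~\ref{lem:loop},
\begin{equation}\label{eq:psi}
\Exp\psi\le\frac{\kappa(n-b)}{b(n-1)}(1+\sqrt q)^2F(x).
\end{equation}

The functions $f_i+\langle\delta,\cdot\rangle$ satisfy both assumptions. Let $\hat f$ be their average, $\hat x_*$ its minimizer, and $\hat F=\hat f-\hat f(\hat x_*)$. Since $\hat f'(\tilde x)=\tilde g$, Lemma~\ref{lem:loop} applies to $\hat f$ and the second loop, conditionally on $\tilde x$ and $B$. Hence $\Exp\hat F(x^+)\le q\,\Exp\hat F(\tilde x)$.

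For any $y$, strong convexity of $\hat f$ gives
\[
F(y)=\hat F(y)-\langle\delta,y-\hat x_*\rangle+\bigl[\langle\delta,x_*-\hat x_*\rangle-\hat F(x_*)\bigr]
\le\hat F(y)+2\sqrt{\psi\hat F(y)}+\psi .
\]
The same holds with $F$ and $\hat F$ exchanged, so $|F^{1/2}-\hat F^{1/2}|\le\psi^{1/2}$ everywhere. Applying Minkowski's inequality twice,
\[
\sqrt{\Exp F(x^+)}\le\sqrt q\Bigl(\sqrt{\Exp F(\tilde x)}+\sqrt{\Exp\psi}\Bigr)+\sqrt{\Exp\psi}
\le q\sqrt{F(x)}+(1+\sqrt q)\sqrt{\Exp\psi}.
\]
It remains to insert \eqref{eq:psi}.
\end{proof}

Epochs shorter than $\kappa$ call for momentum. The next lemma is essentially known \cite{AZ,ZSC}. We include a proof under our assumptions.

\begin{lemma}\label{lem:acc}
For an integer $1\le m\le\kappa$, the expected error can be halved in at most $9\sqrt{\kappa/m}$ epochs, each making one full and $2m$ stochastic queries.
\end{lemma}

\begin{proof}
Let $\tau=\frac12\sqrt{m/\kappa}\le\frac12$ and $h=1/(4L)$. Keep two points $x$ and $v$, both initially $x_0$. An epoch starts from $y_0=\tau v+(1-\tau)x$ and takes $m$ steps $y_{t+1}=y_t-hG_t$, where $G_t=f'(x)+f_i'(y_t)-f_i'(x)$ for a fresh uniform $i$. It returns
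\[
x^+=\frac1m\sum_{t=1}^my_t,\qquad v^+=\frac{y_m-(1-\tau)x}{\tau}.
\]
Put $u=\tau x_*+(1-\tau)x$, condition on the past at step $t$, and let $\ell$ be the linearization of $f$ at $y_t$. By smoothness, \eqref{eq:coco} and $\ell\le f$,
\begin{align*}
\Exp f(y_{t+1})+\frac{\Exp\|y_{t+1}-u\|^2-\|y_t-u\|^2}{2h}
&\le\ell(u)+h\bigl(\Exp\|G_t\|^2-\|f'(y_t)\|^2\bigr)\\
&\le\ell(u)+\tfrac12\bigl(f(x)-\ell(x)\bigr)\\
&\le\tau f(x_*)+(1-\tau)f(x).
\end{align*}
Average over $t$. Since $y_0-u=\tau(v-x_*)$, $y_m-u=\tau(v^+-x_*)$ and $\tau^2/(2hm)=\mu/2$,
\[
\Exp F(x^+)+\frac\mu2\Exp\|v^+-x_*\|^2\le(1-\tau)F(x)+\frac\mu2\|v-x_*\|^2 .
\]
Summing over $R$ epochs with outputs $x_1,\dots,x_R$ gives $\tau\sum_{r=1}^R\Exp F(x_r)\le2F(x_0)$. Take $R=\lceil4/\tau\rceil\le9\sqrt{\kappa/m}$ and return the average of the $x_r$.
\end{proof}

\section{Optimal Choice of Parameters}\label{sec:opt}

We now choose the parameters of the methods and of the example so that the bounds meet. We first fix $j$, and then minimize the total work. All implied constants are absolute.

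\begin{theorem}[Trade-off]\label{thm:trade}
Let $\kappa\ge4$, $j\ge1$, $0<\eps\le\frac12$ and $\Delta=\eps^{1/j}$.
\begin{enumerate}
\item[(a)] With $N_0=j\kappa/\Delta$,
\[
1-\frac{2}{\sqrt\kappa}-11\Delta^{1/3}-\frac{N_0}{n}\ \le\ \frac{N^*(j,\eps)}{N_0}\ \le\ 1+O(\Delta^{1/4}).
\]
\item[(b)] Let $\lambda=\Delta^{-1/2}-1$. If $\lambda\ge8/\sqrt\kappa$ and $n\ge j\kappa\lambda^2$, then
\[
\frac{j\kappa\lambda^2}{65}\le N^*(j,\eps)\le O(j\kappa\lambda^2).
\]
The condition on $\lambda$ holds whenever $j\le\frac1{16}\sqrt\kappa\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $N=N^*(j,\eps)$. Both lower bounds are trivial if $N\ge n$, so assume $N<n$ and put $s=\overline N/(j\kappa)$. Theorem~\ref{thm:lower}(a) gives $\Gamma(s)\ge1/\Delta$.

For (a), take $z=\Delta^{-1/3}\ge1$ in \eqref{eq:Gamma}. Then $(1+2/z)s\ge(1-2\kappa^{-1/2})/\Delta-9z^2$, and so
\[
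\overline N/N_0=s\Delta\ge1-2\kappa^{-1/2}-11\Delta^{1/3}.
\]
We may assume that $N\le N_0$ and that the claimed lower bound is positive. The claim then follows from $N=\overline N(1-N/n)\ge\overline N(1-N_0/n)$.

For (b), inequality \eqref{eq:Gsimple} gives $2\sqrt s\ge(1-\kappa^{-1/2})\lambda-2\kappa^{-1/2}\ge\lambda/4$. Hence $\overline N\ge j\kappa\lambda^2/64$, and $1/N=1/\overline N+1/n\le65/(j\kappa\lambda^2)$.

\emph{Upper bounds.} For (a), run $j$ epochs of Algorithm~\ref{alg} with
\[
m=\lceil16\kappa\Delta^{-3/4}\rceil,\qquad
b=\min\left\{n,\left\lceil\frac{\kappa(1+\sqrt q)^4}{(\sqrt\Delta-q)^2}\right\rceil\right\}.
\]
Here $q\le\frac9{16}\Delta^{3/4}$. By \eqref{eq:upper}, each epoch multiplies the expected error by at most $\Delta$. It makes $b+4m\le(1+O(\Delta^{1/4}))\kappa/\Delta$ stochastic queries.

For (b), let $\Lambda=\lceil\log_2(1/\eps)\rceil$, and note that $\lambda\ge\log(1/\eps)/(2j)\ge\Lambda/(6j)$. If $j\le18\Lambda$, then $\lambda\ge1/108$, so $1/\Delta=(1+\lambda)^2=O(\lambda^2)$ and (a) suffices. If $j>18\Lambda$, apply Lemma~\ref{lem:acc} $\Lambda$ times with $m=\lceil\kappa(9\Lambda/j)^2\rceil\le\kappa$. This takes at most $j$ epochs and at most $2jm=O(j+j\kappa\lambda^2)=O(j\kappa\lambda^2)$ stochastic queries.
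\end{proof}

\begin{theorem}[Number of passes]\label{thm:pass}
Consider a sequence of parameters with $\kappa\ge4$ and $n/\kappa\to\infty$, and let $\alpha=\log(1/\eps)/\log(n/\kappa)$.
\begin{enumerate}
\item[(a)] If $\alpha\to\alpha_0\in(0,\infty)$ and $\alpha_0$ is not an integer, then $\cW^*(\eps)/n\to\lceil\alpha_0\rceil$.
\item[(b)] If $\alpha\to\infty$, then $\cW^*(\eps)/(\alpha n)\to1$.
\item[(c)] If $\kappa\to\infty$ and $\eps n/\kappa\to c\in(0,\infty)$, then $\cW^*(\eps)/n\to1+\frac1{1+c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1)$. For the upper bounds, take $j=\lceil\alpha_0\rceil$ in (a) and $j=\lceil(1+\theta)\alpha\rceil$ in (b). Then $\limsup\alpha/j<1$, so $\eps^{-1/j}=(n/\kappa)^{\alpha/j}=o(n/\kappa)$. Theorem~\ref{thm:trade}(a) gives $\cW^*\le(1+o(1))jn$.

For the lower bounds, let $m=\lfloor(1-\theta)n\rfloor$. Then $\overline m\le n/\theta$, and \eqref{eq:Gsimple} eventually gives
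\[
\Gamma(\overline m/\kappa)\le\frac{49n}{\theta\kappa}=(n/\kappa)^{1+o(1)} .
\]
Take $k=\lfloor\alpha_0\rfloor$ in (a) and $k=\lfloor(1-\theta)\alpha\rfloor$ in (b), so that $\limsup k/\alpha<1$. If $k\ge1$, Theorem~\ref{thm:lower}(b) shows that eventually $\cE(0,n+km)>\eps$, that is, $\cW^*>n+km$. If $k=0$, Theorem~\ref{thm:lower}(c) gives $\cW^*\ge n$. Letting $\theta\to0$ proves (a) and (b).

For (c), first fix $0<\theta<1/(1+c)$, and let $m=\lfloor\theta n\rfloor$ and $s=\overline m/\kappa$. Then
\[
\eps\,\Gamma(s)=(1+o(1))\,\eps s\to\frac{c\theta}{1-\theta}<1 .
\]
By Theorem~\ref{thm:lower}(b) with $j=1$, eventually $\cW^*>n+m$.

Next fix $1/(1+c)<\theta<1$, and run one epoch of Algorithm~\ref{alg} with $b=\lceil\theta n\rceil$ and $m=\lceil16\kappa\eps^{-3/4}\rceil=o(n)$. Since $q=o(\sqrt\eps)$, the factor in \eqref{eq:upper} divided by $\eps$ tends to $(1-\theta)/(c\theta)<1$. Hence $\cW^*\le(1+\theta+o(1))n$.
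\end{proof}

Three consequences are worth recording.
\begin{enumerate}
\item \textbf{Optimality of S2GD.} For the values of $j$ used in the proof of (a) and (b), the count \eqref{eq:KR} is also $o(jn)$. So S2GD, tuned as in \cite{KR}, has optimal total work up to a factor $1+o(1)$ in these regimes.

\item \textbf{Warm starts and memory.} The lower bounds allow any order of the examples and unlimited storage. An initial pass of SGD, as in the variant S2GD+ of \cite{KR}, therefore cannot beat them in the worst case. Neither can reshuffling or a table of past gradients.

\item \textbf{Finite problem sizes.} Table~\ref{tbl} evaluates our bounds in the setting of the main example of \cite{KR}. The first lower bound is Theorem~\ref{thm:lower}(c). The others are Theorem~\ref{thm:lower}(b) with $j=1$, $z=100$, and $m=0.47n$ or $m=0.99n$. The upper bounds follow from \eqref{eq:upper}.
\end{enumerate}

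\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\eps$ & Lower bound & Algorithm~\ref{alg} & Its parameters $(j,m,b)$ & S2GD \cite[Table 3]{KR}\\
\hline\hline
$10^{-3}$ & $1.00n$ & $1.01n$ & $(1,\ 10^6,\ 3\cdot10^6)$ & $1.06n$\\
$10^{-6}$ & $1.47n$ & $1.79n$ & $(1,\ 4\cdot10^7,\ 6.3\cdot10^8)$ & $2.12n$\\
$10^{-9}$ & $1.99n$ & $2.17n$ & $(2,\ 7\cdot10^6,\ 5.5\cdot10^7)$ & $3.18n$\\
\hline
\end{tabular}
\caption{Necessary and sufficient total work for $n=10^9$ and $\kappa=10^3$.}
\label{tbl}
\end{table}

\section{Conclusion}\label{sec:concl}

In the worst case, an epoch that reads $m$ examples after its full gradient, with $1\ll\kappa\ll m\le n/2$, can reduce the error by the factor $(1+o(1))\kappa(1/m-1/n)$ and no further. These factors multiply over epochs, whatever the method remembers. This determines the trade-off between full and stochastic gradients, and shows that S2GD uses the optimal number of passes in the regimes of Theorem~\ref{thm:pass}(a) and (b).

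Like the guarantees of \cite{KR}, our results concern the worst case over all dimensions. The hard instances have $d\gg n$, and only their average is $\mu$-strongly convex. We leave open the sharp constants for $d\ll n$, for individually $\mu$-strongly convex components, and for epochs shorter than $\kappa$. The exact transition from $k$ to $k+1$ passes for $k\ge2$ is also open.

\end{document}
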